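# Mean field control hierarchy without convexity: the critical group size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A large population can be steered by solving the optimal control problem of $k$ agents and averaging the resulting feedback over random partners. Albi, Choi, Fornasier and Kalise introduced this Boltzmann–Bellman strategy for $k=2$ and asked how far it is from optimal. We study all levels $k$ for agents on a torus, with smooth pair interactions and costs, a quadratic control penalty and nondegenerate noise. No convexity, smallness or uniqueness of the optimizer is assumed. For $N\ge k^4$ agents sampled from any density bounded above and away from zero, the loss is at most $C_\varepsilon k^{-1/2+\varepsilon}\log N$, in every dimension. In a consensus model with $N$ large, it is at least $c\min\{1,k^{-1/2}\log N\}$. Groups of size $(\log N)^{2+\delta}$ are asymptotically optimal, uniformly over all initial configurations, while groups of size $O(\log^2N)$ in general are not. For an infinite population the hierarchy can fail at every level.

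## 1 Introduction

A policy maker who wants a population to reach consensus often has several equally good ways of getting there. One of them must be selected, and all agents must follow the same one. This is delicate when the policy is assembled from the decisions of small groups: different groups may select different plans, and the average of optimal plans need not be optimal. In this paper we determine how large the groups have to be.

We consider $N$ agents on $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, with empirical measure $\mu_X=\frac1N\sum_i\delta_{X_i}$ and dynamics
$$
dX_i=\big(\mathcal P[\mu_X](X_i)+f_i\big)dt+\sqrt{2\sigma}\,dB_i,\qquad \mathcal P[\mu](x)=\int b(x,y)\,\mu(dy).\tag{1.1}
$$
Here $\sigma>0$ and the $B_i$ are independent Brownian motions. The controls are progressively measurable and square integrable, and their cost is
$$
J_N(f)=\mathbb E\Big[\int_0^T\Big(L(\mu_{X(t)})+\frac1{2N}\sum_i|f_i|^2\Big)dt+G(\mu_{X(T)})\Big],\tag{1.2}
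$$
where $L(\mu)=\iint\ell\,d\mu\,d\mu$ and $G(\mu)=\iint g\,d\mu\,d\mu$. Throughout, $b,\ell,g$ are arbitrary $C^\infty$ functions on $\mathbb T^d\times\mathbb T^d$. The mean field problem is to minimize
$$
J(\rho,f)=\int_0^T\Big(L(\rho_t)+\frac12\int|f|^2d\rho_t\Big)dt+G(\rho_T)\tag{1.3}
$$
over weakly continuous curves of probability measures that solve, in distributions,
$$
\partial_t\rho+\nabla\cdot\big((\mathcal P[\rho]+f)\rho\big)=\sigma\Delta\rho,\qquad\rho_0=\mu_0.\tag{1.4}
$$

Following the kinetic approach of [4], Albi, Choi, Fornasier and Kalise [2] proposed to compute the Bellman feedback of two agents and to average it over the position of the partner. Their experiments gave costs close to the optimum, and they left a quantitative assessment as an open problem. The method was developed further in [1, 3], with consistency results for the kinetic limit and numerical tests.

For nonconvex problems, global rates of convergence of the $N$-agent *values* are known [10, 13, 18]. Convergence of the *feedbacks* is proved in [11] on the open dense set, identified in [12], where the optimizer is unique and stable. These results do not describe an averaged feedback near data with several optimizers. The need for coordination at such data is noted in [7]. Anand, Karmarkar and Qu [5] obtain a loss $\tilde O(k^{-1/2})$, independent of $N$, for subsampled policies in a discrete model whose agents are coupled only through one global agent. We shall see that for (1.1) no bound independent of $N$ can tend to zero.

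In Section 2 we define level $k$ of the hierarchy. Unlike [2], we keep the noise in the $k$-agent problem and work in continuous time. We bound the loss $\mathcal R_{N,k}$ by the disagreement between groups. In Section 3 we show that disagreement of order one makes the closed-loop dynamics unstable, at a rate of order $\sqrt k$. In Section 4 we show that the accumulated instability is at most $Ck^\varepsilon\log N$. This gives the main result, Theorem 4.2: if $N\ge k^4$ and the agents are sampled from a density bounded above and away from zero, then
$$
\mathcal R_{N,k}\le C_\varepsilon\,\frac{\log N}{k^{1/2-\varepsilon}}.\tag{1.5}
$$
The control field produced by the $N$ agents is equally accurate for the mean field problem. For arbitrary initial configurations, the loss tends to zero uniformly when $(\log N)^{2+\delta}\le k\le N^{1/4}$.

Section 5 contains two opinion models. The first shows that (1.5) is sharp up to the factor $k^\varepsilon$ whenever $\log N\le\sqrt k$, and that the exponent $2$ is critical. In the second, the kinetic equation for $N=\infty$ misses the optimum by an arbitrarily large factor at every level. The fluctuations of a finite population are therefore essential.

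Several ideas are borrowed. The averaged value function and the uniform semiconcavity estimate come from [10], and related higher order bounds appear in [14]. Semiconcavity is used to assess smoothed feedbacks in finite dimension in [17]. Our use of Helly's theorem follows the finiteness principles of Whitney extension theory [15]. Section 4 adapts the volume argument for escape from unstable sets [9] and the cone conditions of inertial manifold theory [16].

## 2 Hierarchy of $k$-agent controls

Lebesgue measure on $\mathbb T^d$ is normalized to have mass one. We fix an integer $s>d/2+2$ and write $\|\cdot\|$ and $\|\cdot\|_{-s}$ for the norms of $L^2$ and $H^{-s}$. The symbol $|\cdot|$ denotes the Euclidean or Hilbert–Schmidt norm. In this section constants depend only on the data $d,T,\sigma,b,\ell,g$ and on indicated parameters. They never depend on $k$ or $N$. We always assume
$$
k\ge2,\qquad N\ge k^4 .
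$$

### 2.1 The Boltzmann–Bellman feedback

Let $w(t,x_1,\dots,x_k)$ be $k$ times the value function of (1.1)–(1.2) with $k$ agents. With $\beta_i(x)=\mathcal P[\mu_x](x_i)$, it solves
$$
\partial_tw+\sigma\Delta w+\beta\cdot\nabla w-\tfrac12|\nabla w|^2+kL(\mu_x)=0,\qquad w(T,x)=kG(\mu_x).\tag{2.1}
$$
The Cole–Hopf transformation makes this equation linear, so $w$ is smooth. It is symmetric in the agents, and the optimal feedback of the first agent is $-\nabla_1w$.

**Definition 2.1.** The feedback of level $k$ is
$$
\mathcal K[\mu](t,x)=-\int\nabla_1w(t,x,y_2,\dots,y_k)\,\mu(dy_2)\cdots\mu(dy_k).\tag{2.2}
$$
The *closed-loop system* is (1.1) with $f_i=\mathcal K[\mu_X](t,X_i)$. Its empirical measure is denoted by $\mu^N_t$.

Suppose that in each time step $\Delta t$ an agent draws $k-1$ partners and follows the feedback of this group. The resulting displacement has mean $\Delta t\,\mathcal K$ and variance $O(\Delta t^2)$. Thus (2.2) is the $k$-agent form of the quasi-invariant limit in [2], which we take as our starting point.

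We consider two kinds of initial data.

- **(A)** The $X_i(0)$ are independent, with a common density $\Lambda^{-1}\le\mu_0\le\Lambda$.
- **(B)** $X(0)$ is an arbitrary deterministic configuration, and $\mu_0=\mu_{X(0)}$.

The closed-loop system produces the random field $f^*(t,x)=\mathcal K[\mu^N_t](t,x)$. Unless stated otherwise, $\rho_t$ denotes the solution of (1.4) with this field. The two losses are
$$
\mathcal R_{N,k}=J_N(f^*)-\inf J_N,\qquad\overline{\mathcal R}_{N,k}=\mathbb E\,J(\rho,f^*)-\inf J.
$$

### 2.2 Uniform estimates

**Lemma 2.2.** *Every spatial partial derivative of $w$ of order $r\ge1$ is bounded by $C_r$. Moreover, there is $C_0$ such that*
$$
A(t,x):=C_0I-D^2w(t,x)\ge0.\tag{2.3}
$$

*Proof.* • **Derivatives.** The function $\psi=e^{-w/2\sigma}$ solves
$$
\mathcal L\psi:=\partial_t\psi+\sigma\Delta\psi+\beta\cdot\nabla\psi-\tfrac k{2\sigma}L(\mu_x)\psi=0 .
$$
At most $2k$ of the $k^2$ pairs of agents involve a given agent. Hence, for $1\le|\alpha|\le r$,
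$$
\sum_j|\partial^\alpha\beta_j|+k|\partial^\alpha L(\mu_x)|+k|\partial^\alpha G(\mu_x)|\le C_r .
$$
Put $n_r(t)=\max_{|\alpha|\le r}\|\partial^\alpha\psi(t)/\psi(t)\|_\infty$. Then $n_r(T)\le C_r$, and Leibniz's rule gives $|\mathcal L\partial^\alpha\psi|\le C_rn_r\psi$ for $|\alpha|\le r$. By the maximum principle,
$$
|\partial^\alpha\psi|\le\Big(n_r(T)+C_r\int_t^Tn_r\Big)\psi .
$$
Gronwall's lemma bounds $n_r$, and therefore the derivatives of $\log\psi$.

• **Semiconcavity.** For a unit vector $\xi\in\mathbb R^{kd}$ we have
$$
|\partial_\xi\beta|^2+\sum_j|\partial_\xi^2\beta_j|+k|\partial^2_\xi L(\mu_x)|+k|\partial^2_\xi G(\mu_x)|\le C .
$$
Differentiating (2.1) twice and using $|\nabla_jw|\le C$ gives
$$
-\big(\partial_t+\sigma\Delta+(\beta-\nabla w)\cdot\nabla\big)\partial_\xi^2w\le-|\nabla\partial_\xi w|^2+2\,\partial_\xi\beta\cdot\nabla\partial_\xi w+C\le C.
$$
The maximum principle yields $\partial_\xi^2w\le C_0$. ∎

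The *disagreement* between groups is
$$
\mathcal D(t,\mu)=\int\big|\nabla_1w+\mathcal K[\mu](x_1)\big|^2d\mu^{\otimes k}=\int|\nabla_1w|^2d\mu^{\otimes k}-\int|\mathcal K[\mu]|^2d\mu .
$$
By Lemma 2.2, $0\le\mathcal D\le C$ and $\|\mathcal K[\mu]\|_{C^r}\le C_r$.

Let $\Phi$ be a function of $n\le k$ agents with $C^s$ norm at most $C_\Phi$ in each agent separately. Replacing one factor at a time gives
$$
\Big|\int\Phi\,d(\mu^{\otimes n}-\nu^{\otimes n})\Big|\le CkC_\Phi\|\mu-\nu\|_{-s}.\tag{2.4}
$$
In particular,
$$
\|\mathcal K[\mu]-\mathcal K[\nu]\|_{C^1}+|\mathcal D(t,\mu)-\mathcal D(t,\nu)|\le Ck\|\mu-\nu\|_{-s}.\tag{2.5}
$$

**Lemma 2.3.** *In both cases (A) and (B), $\sup_t\mathbb E\|\mu^N_t-\rho_t\|_{-s}^2\le C/N$.*

*Proof.* Let $\nu=\mu^N-\rho$. Both measures are driven by the same adapted field $f^*$, so
$$
d\nu=(\sigma\Delta\nu-\nabla\cdot j)\,dt+d\mathcal M,\qquad j=(\mathcal P[\mu^N]+f^*)\nu+\mathcal P[\nu]\rho .
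$$
The quadratic variation of the martingale $\mathcal M$ in $H^{-s}$ grows at rate at most $C/N$. The fields are bounded in $C^s$ and $\|\mathcal P[\nu]\|_\infty\le C\|\nu\|_{-s}$, so $\|j\|_{-s}\le C\|\nu\|_{-s}$. By Itô's formula,
$$
\frac d{dt}\mathbb E\|\nu\|_{-s}^2\le\mathbb E\big[-2\sigma\|\nabla\nu\|_{-s}^2+2\|j\|_{-s}\|\nabla\nu\|_{-s}\big]+\frac CN\le C\,\mathbb E\|\nu\|_{-s}^2+\frac CN.
$$
Since $\mathbb E\|\nu_0\|^2_{-s}\le C/N$, Gronwall's lemma applies. ∎

### 2.3 A verification formula

**Proposition 2.4.** *In both cases (A) and (B),*
$$
\max\{\mathcal R_{N,k},\overline{\mathcal R}_{N,k}\}\le\mathbb E\int_0^T\mathcal D(t,\rho_t)\,dt+\frac Ck .
$$

*Proof.* • **The residual.** Put $\hat w(t,\mu)=\frac1k\int w\,d\mu^{\otimes k}$, so that $\hat w(T,\mu)=G(\mu)+O(1/k)$. Define
$$
e(t,\mu)=\frac1k\int\Big(\partial_tw+\sigma\Delta w+\sum_i\mathcal P[\mu](x_i)\cdot\nabla_iw\Big)d\mu^{\otimes k}+L(\mu)-\frac12\int|\mathcal K[\mu]|^2d\mu .
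$$
Let $\zeta=\mathcal P[\mu](x_1)-\beta_1(x)$. By (2.1) and symmetry,
$$
e=\tfrac12\mathcal D+\int\zeta\cdot\nabla_1w\,d\mu^{\otimes k}+O(1/k).
$$
Under $\mu^{\otimes k}$, the conditional mean of $\zeta$ given $x_1$ and the second moment of $\zeta$ are both $O(1/k)$. The middle term is therefore bounded in absolute value by $C/k+C\sqrt{\mathcal D/k}$, and
$$
-C/k\le e\le\mathcal D+C/k.\tag{2.6}
$$

• **Mean field problem.** Let $(\tilde\rho,f)$ be any solution of (1.4) with finite cost. Differentiating $\hat w(t,\tilde\rho_t)$ and completing the square gives
$$
J(\tilde\rho,f)=\hat w(0,\mu_0)+\int_0^T\Big(\frac12\int|f-\mathcal K[\tilde\rho_t]|^2d\tilde\rho_t+e(t,\tilde\rho_t)\Big)dt+O(1/k).
$$
Thus $\inf J\ge\hat w(0,\mu_0)-C/k$. For the pair $(\rho,f^*)$, the square has expectation at most $Ck^2/N$, by (2.5) and Lemma 2.3. This proves the bound for $\overline{\mathcal R}_{N,k}$.

• **Finite population.** Let $I=(I_1,\dots,I_k)$ be uniform on $\{1,\dots,N\}^k$ and set
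$$
W(t,X)=\hat w(t,\mu_X)=\tfrac1k\,\mathbb E_I\,w(t,X_I).\tag{2.7}
$$
Then $N\nabla_iW=-\mathcal K[\mu_X](X_i)$. Two given indices coincide with probability $1/N$, so
$$
\Delta W=\frac1k\int\Delta w\,d\mu_X^{\otimes k}+O(k/N).
$$
For any control, Itô's formula now gives
$$
J_N(f)=\mathbb E\,W(0,X(0))+\mathbb E\int_0^T\Big(\frac1{2N}\sum_i|f_i-\mathcal K[\mu_X](X_i)|^2+e(t,\mu_X)\Big)dt+O(1/k).
$$
By (2.6), $\mathcal R_{N,k}\le\mathbb E\int_0^T\mathcal D(t,\mu^N_t)\,dt+C/k$. Replacing $\mu^N_t$ by $\rho_t$ costs at most $CkN^{-1/2}\le C/k$. ∎

## 3 Disagreement and instability

Fix $\varepsilon\in(0,\frac12]$. In Sections 3 and 4 constants may also depend on $\varepsilon$, on $\Lambda$, and on the parameter $K$ below. We assume that $k$ exceeds such a constant.

Let $M=\lceil k^{\varepsilon/(2d+2s)}\rceil$. Let $E\subset L^2$ be the space of $\mathbb R^d$-valued trigonometric polynomials of degree at most $M$ in each coordinate. It has dimension $m=d(2M+1)^d$ and an orthonormal basis $(\phi_\alpha)$ of sines and cosines bounded by $\sqrt2$. With $\kappa=M^2\sqrt m$, we have for $\phi\in E$
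$$
\|\phi\|_\infty\le C\sqrt m\,\|\phi\|,\qquad\|\phi\|_{C^2}\le C\kappa\|\phi\|,\qquad m\kappa^2\le m^2M^{2s}\le Ck^\varepsilon.\tag{3.1}
$$

On $(\mathbb R^d)^n$ we use the scalar product $\langle\xi,\xi'\rangle_n=\frac1n\sum_i\xi_i\cdot\xi_i'$ and its norm $\|\cdot\|_n$. For a configuration $x$ of $n$ agents, put $\phi(x)=(\phi(x_1),\dots,\phi(x_n))$. Let $\Pi_x$ be the orthogonal projection onto $\{\phi(x):\phi\in E\}$.

We call $x$ *$K$-spread* if $K^{-1}\|\phi\|\le\|\phi(x)\|_n\le K\|\phi\|$ for all $\phi\in E$. In that case $\Pi_x$ has rank $m$ and
$$
K^{-2}\Pi_x\le\frac1n\sum_\alpha\phi_\alpha(x)\phi_\alpha(x)^{\mathsf T}\le K^2\Pi_x.\tag{3.2}
$$
We measure instability by
$$
\mathcal T(t,\mu)=\frac1k\sum_\alpha\int\phi_\alpha(x)\cdot A(t,x)\phi_\alpha(x)\,d\mu^{\otimes k}.
$$
The integrand, including the sum and the factor $1/k$, has $C^s$ norm at most $Cm(k+M^s)\le Cmk$ in each agent. By (2.3) and (2.4),
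$$
0\le\mathcal T\le Cmk,\qquad|\mathcal T(t,\mu)-\mathcal T(t,\nu)|\le Cmk^2\|\mu-\nu\|_{-s}.\tag{3.3}
$$

We first show that the gradient of a symmetric function is close to a single smooth field evaluated at the agents, whatever their number.

**Lemma 3.1.** *Let $\Phi$ be smooth and symmetric on $(\mathbb T^d)^n$, with all partial derivatives of orders $1,\dots,r+1$ bounded by $1$. For every configuration $x$ there is $\phi\in E$ such that*
$$
\max_j|\nabla_j\Phi(x)-\phi(x_j)|\le CM^{-r/2},
$$
*where $C$ depends only on $r$ and $d$.*

*Proof.* For bounded $M$ we can take $\phi=0$, so let $h=M^{-1/2}$ be small. Cover $\mathbb T^d$ by cubes $\omega$ of side at most $Ch$ and bounded overlap. Take a subordinate partition of unity with $\|\chi_\omega\|_{C^r}\le Ch^{-r}$.

Fix a cube and use coordinates centred in it. The $\mathbb R^d$-valued polynomials of degree less than $r$ form a space of some dimension $p$. For each $j$ with $x_j\in\omega$, let $\mathcal C_j$ be the convex set of such polynomials $q$ that have coefficients bounded by $C_*$ and satisfy
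$$
|q(x_j)-\nabla_j\Phi(x)|\le C_*h^r .
$$

We claim that any $n'\le p+1$ of these sets intersect, if $C_*=C_*(r,d)$ is large. Label them $1,\dots,n'$ and freeze all other agents. Let $S(z_1,\dots,z_{n'})$ be the Taylor polynomial of $\Phi$ of degree $r$ at $(0,\dots,0)$, without its constant term. It is symmetric, its coefficients are bounded, and $|\nabla_jS-\nabla_j\Phi|\le Ch^r$ on $\omega^{n'}$.

A symmetric polynomial of degree at most $r$ in vector variables is a polynomial in the power sums $\sum_jz_j^\gamma$, $1\le|\gamma|\le r$ (see [19, Chapter II]). Applying this to a basis of the symmetric polynomials, we can represent $S$ in this way with bounded degree and coefficients. By the chain rule,
$$
\nabla_jS(x_1,\dots,x_{n'})=\sum_\gamma c_\gamma\,(\nabla z^\gamma)\big|_{z=x_j},
$$
with bounded coefficients $c_\gamma$ that do not depend on $j$. This proves the claim.

By Helly's theorem, all the $\mathcal C_j$ have a common element $q_\omega$. For an empty cube take $q_\omega=0$. The field $\Gamma=\sum_\omega\chi_\omega q_\omega$ satisfies $|\Gamma(x_j)-\nabla_j\Phi(x)|\le Ch^r$ and $\|\Gamma\|_{C^r}\le Ch^{-r}$. Jackson's theorem gives $\phi\in E$ with $\|\Gamma-\phi\|_\infty\le C(Mh)^{-r}=CM^{-r/2}$. ∎

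We also need a theorem of Bobkov and Houdré [8]. If a probability density $\rho$ on $\mathbb T^d$ satisfies
$$
\inf_{c\in\mathbb R}\int|u-c|\,d\rho\le C_1\int|\nabla u|\,d\rho
$$
for all Lipschitz $u$, then every product $\rho^{\otimes n}$ satisfies the same inequality with constant $2\sqrt6\,C_1$. By comparison with Lebesgue measure, the hypothesis holds with $C_1=C_d\Lambda^2$ when $\Lambda^{-1}\le\rho\le\Lambda$.

**Proposition 3.2.** *For every probability density $\Lambda^{-1}\le\rho\le\Lambda$ and every $t$,*
$$
\mathcal D(t,\rho)\le\frac C{\sqrt k}\big(\mathcal T(t,\rho)+m\big).
$$

*Proof.* • **Reduction to the Hessian.** Let $H$ be $D^2w$ with its diagonal $d\times d$ blocks replaced by zero. We use the boundedness of $\nabla_1w$, then the inequality above in $x_2,\dots,x_k$, and finally symmetry and Cauchy–Schwarz:
$$
\mathcal D\le C\int\big|\nabla_1w+\mathcal K[\rho](x_1)\big|\,d\rho^{\otimes k}\le C\int\Big(\sum_{j\ge2}|\nabla_j\nabla_1w|^2\Big)^{1/2}d\rho^{\otimes k}\le\frac C{\sqrt k}\int|H|\,d\rho^{\otimes k}.\tag{3.4}
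$$
Apply Hoeffding's inequality to the entries of the Gram matrix $\langle\phi_\alpha(x),\phi_{\alpha'}(x)\rangle_k$. It shows that $x\sim\rho^{\otimes k}$ is $2\Lambda$-spread outside a set of probability at most $2m^2e^{-ck/m^2}\le C/k$. Since $|H|\le Ck$, that set contributes at most $C$ to the last integral. From now on $x$ is $2\Lambda$-spread and $\Pi=\Pi_x$.

• **Reduction to low frequencies.** Let $\xi$ be a column of $H$, associated with a coordinate of agent $i$. Then $\xi_i=0$, and $\xi_j=\nabla_j\Phi$ for $j\ne i$, where $\Phi$ is the derivative of $w$ in that coordinate. This function is symmetric in the other agents. Lemmas 2.2 and 3.1, with $r$ large, give $\phi\in E$ such that $|\xi_j-\phi(x_j)|\le C/k$ for $j\ne i$.

For the remaining entry, $|\phi(x_i)|\le C\sqrt m\,\|\phi\|\le C\sqrt{m/k}\,|\phi(x)|$. Hence
$$
|\xi-\phi(x)|\le Ck^{-1/2}+C\sqrt{m/k}\,\big(|\xi|+|\xi-\phi(x)|\big).
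$$
For large $k$ this gives $|(I-\Pi)\xi|\le\frac14|\xi|+Ck^{-1/2}$. Taking the $\ell^2$ norm over the $kd$ columns, we obtain $|(I-\Pi)H|\le\frac14|H|+C$. As $H$ is symmetric, $|H|\le|\Pi H\Pi|+2|(I-\Pi)H|$, and so
$$
|H|\le2|\Pi H\Pi|+C.
$$

• **Use of the sign.** The matrix $H+A$ is block diagonal with bounded blocks, and $A\ge0$. Therefore
$$
|\Pi H\Pi|\le|\Pi A\Pi|+C\sqrt m\le\operatorname{tr}(\Pi A)+C\sqrt m .
$$
By (3.2), $\operatorname{tr}(\Pi A)\le\frac Ck\sum_\alpha\phi_\alpha(x)\cdot A\phi_\alpha(x)$. Inserting these bounds in (3.4) finishes the proof. ∎

## 4 Quasi-optimality of the hierarchy

### 4.1 Expansion of the closed-loop flow

We lift the closed-loop system to $(\mathbb R^d)^N$ and omit the time variable. It reads
$$
dX=F(X)\,dt+\sqrt{2\sigma}\,dB,\qquad F(X)=v[X](X),\qquad v[X]=\mathcal P[\mu_X]+\mathcal K[\mu_X].
$$
We record two properties of $F$.

The first is a one-sided bound. Put $\hat A=C_0I-ND^2W$. By (2.7),
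$$
\langle\hat A\xi,\xi\rangle_N=\tfrac1k\mathbb E_I\big[\xi_I\cdot A(X_I)\xi_I\big]\ge0,\qquad\mathcal T(t,\mu_X)=\sum_\alpha\langle\hat A\phi_\alpha(X),\phi_\alpha(X)\rangle_N.\tag{4.1}
$$
The control part of $F$ is $-N\nabla W$, and the interaction part is uniformly Lipschitz. Hence $\|DF-\hat A\|_{\rm op}\le C$ and
$$
\langle F(X')-F(X),X'-X\rangle_N\ge-C\|X'-X\|_N^2.\tag{4.2}
$$

The second is that only low frequencies can expand quickly. Let $\pi$ be the $L^2$ projection onto $E$. Lemma 2.2 gives $\|v[X']-v[X]\|_{C^r}\le C_rk\|X'-X\|_N$. For $r$ large, $\|u-\pi u\|_\infty\le Ck^{-1}\|u\|_{C^r}$. Since $v[X']$ is uniformly Lipschitz,
$$
\big\|F(X')-F(X)-(\pi v[X']-\pi v[X])(X)\big\|_N\le C\|X'-X\|_N.\tag{4.3}
$$
Thus $\|(I-\Pi_X)DF\|_{\rm op}\le C$. As $\hat A$ is symmetric, it follows that
$$
\|DF-\Pi_X\hat A\Pi_X\|_{\rm op}\le C.\tag{4.4}
$$

**Proposition 4.1.** *Given $K\ge1$, there are $c_0,C>0$ with the following property. Let $h=c_0\kappa^{-2}$ and $0\le t_0\le t_1\le\min\{T,t_0+h\}$. For every $K$-spread configuration $y$,*
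$$
\Xi(y):=\mathbb E\Big[\int_{t_0}^{t_1}\mathcal T(t,\mu^N_t)\,dt\ \Big|\ X(t_0)=y\Big]\le Cm\log N .
$$

*Proof.* We follow a small $m$-dimensional disc of configurations. Its volume grows at a rate comparable to at least $\mathcal T$, up to an error $Cm$. We show that it cannot fold, so that its volume stays bounded.

For $a\in E$, let $X^a_t$ be the solution starting from $y+a(y)$ at time $t_0$. The same Brownian motions are used for all $a$. Set
$$
Z^a_t=a+\int_{t_0}^t\pi v[X^a_{t'}]\,dt'\in E,\qquad\mathcal B=\{a\in E:\|a\|\le N^{-4}\}.
$$
For $a\in\mathcal B$, a unit vector $\theta\in E$ and $0\le u\le2N^{-4}$, define
$$
\xi_t=\frac{X_t^{a+u\theta}-X_t^a}u,\qquad z_t=\frac{Z_t^{a+u\theta}-Z^a_t}u,\qquad\eta_t=\xi_t-z_t(X^a_t),\qquad R_t=\frac{\|\eta_t\|_N^2}{\|\xi_t\|_N^2}.
$$
At $u=0$ the quotients are understood as derivatives. The processes $\xi$ and $z$ are absolutely continuous. Since $\xi_{t_0}=\theta(y)$, (4.2) gives
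$$
\frac d{dt}\log\|\xi_t\|_N\ge-C,\qquad\|\xi_t\|_N\ge c.\tag{4.5}
$$

• **Cone condition for fixed parameters.** Let $\tau_0$ be the first time after $t_0$ at which $\|B_t-B_{t_0}\|_N^2=4dh$. Doob's inequality for $\exp(|B_t-B_{t_0}|^2/4h)$ gives
$$
\mathbb P(\tau_0\le t_1)\le2^{dN/2}e^{-dN}.
$$
For $t\le t_1\wedge\tau_0$ and $a\in\mathcal B$ we have $\|X^a_t-y\|_N\le C\sqrt h$. By (3.1), all these configurations are $2K$-spread if $c_0$ is small. If in addition $R_t\le\frac14$, then
$$
c\|\xi_t\|_N\le\|z_t\|\le C\|\xi_t\|_N.\tag{4.6}
$$

Itô's formula gives
$$
d\eta_i=\big[\dot\xi_i-\dot z(X^a_i)-(Dz\,v[X^a]+\sigma\Delta z)(X_i^a)\big]dt-\sqrt{2\sigma}\,Dz(X^a_i)\,dB_i .
$$
Stop at $t_1\wedge\tau_0$, or earlier if $R$ reaches $\frac14$. Until then, (4.3), (3.1) and (4.6) bound both $\|Dz\|_\infty$ and the $\|\cdot\|_N$ norm of the drift by $C\kappa\|\xi\|_N$. Using (4.5) for the denominator of $R$, we find
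$$
dR\le C\kappa^2dt+d\mathcal M,\qquad d\langle\mathcal M\rangle\le\frac{C\kappa^2}N\,dt,
$$
where $\mathcal M$ is a continuous martingale. Also $R_{t_0}\le C\kappa^2N^{-8}$. For $c_0$ small, the exponential martingale inequality yields
$$
\mathbb P\Big(\sup_{t\le t_1\wedge\tau_0}R_t>\tfrac18\Big)\le e^{-cN}.\tag{4.7}
$$

• **Cone condition for all parameters.** Equip $(\mathbb R^d)^N$ with the maximum norm. By Lemma 2.2, the maps $F$ and $X\mapsto\pi v[X]$ have first derivatives bounded by $Ck$ and second derivatives bounded by $Ck^2$. The noise is additive, so Gronwall's lemma bounds the first two derivatives of $a\mapsto(X^a_t,Z^a_t)$ by $e^{Ck}$, for every Brownian path. Together with (4.5), this shows that $R_t$ is $e^{Ck}$-Lipschitz in $(a,\theta,u)$.

A deterministic net of at most $e^{Ckm}$ parameters therefore determines all the $R_t$ up to $\frac18$. We apply (4.7) on this net and note that $km\le Ck^2\le C\sqrt N$. We obtain an event $\Omega_0$ of probability at least $1-e^{-cN}$ on which $\tau_0>t_1$ and $R_t\le\frac14$ for all parameters and all $t\in[t_0,t_1]$.

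• **Upper bound for the volume.** On $\Omega_0$, (4.5) and (4.6) show that $a\mapsto Z^a_{t_1}$ is injective on $\mathcal B$. Its image lies in a ball of radius $C$ in $E$. By Jensen's inequality and a change of variables,
$$
\frac1{|\mathcal B|}\int_{\mathcal B}\log|\det D_aZ^a_{t_1}|\,da\le m\log(CN^4).\tag{4.8}
$$

• **Lower bound for the volume.** We remain on $\Omega_0$ and fix $a\in\mathcal B$. Consider
$$
Y_t=D_aX^a_t:E\to\big((\mathbb R^d)^N,\|\cdot\|_N\big),\qquad\mathcal V_t=\det(Y_t^*Y_t)^{1/2}.
$$
Let $Q$ be the orthogonal projection onto the range of $Y_t$, and let $\Pi=\Pi_{X^a_t}$. Both have rank $m$.

The bound $R_t\le\frac14$ at $u=0$ gives $Q\Pi Q\ge\frac34Q$. The matrices $Q\Pi Q$ and $\Pi Q\Pi$ have the same nonzero eigenvalues, so also $\Pi Q\Pi\ge\frac34\Pi$. From $\dot Y=DF\,Y$, (4.4), (4.1) and (3.2), we get
$$
\frac d{dt}\log\mathcal V_t=\operatorname{tr}(Q\,DF)\ge\tfrac34\operatorname{tr}(\Pi\hat A)-Cm\ge c\,\mathcal T(t,\mu_{X^a_t})-Cm .
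$$
Initially $\mathcal V_{t_0}\ge K^{-m}$, and (4.6) gives $\mathcal V_{t_1}\le C^m|\det D_aZ^a_{t_1}|$. Hence
$$
c\int_{t_0}^{t_1}\mathcal T(t,\mu_{X^a_t})\,dt\le\log|\det D_aZ^a_{t_1}|+Cm .
$$
We average over $\mathcal B$, use (4.8), and take expectations, with $\mathcal T\le Cmk$ outside $\Omega_0$. It follows that $\Xi(y')\le Cm\log N$ for some $y'=y+a(y)$ with $a\in\mathcal B$.

• **Removal of the perturbation.** On a time interval of length $N^{-3}$, the closed-loop system has relative entropy at most $CN^{-2}$ with respect to the driftless system, by Girsanov's theorem. Also $|y-y'|\le KN^{-7/2}$. The two driftless Gaussian laws at time $t_0+N^{-3}$, started from $y$ and $y'$, are thus within $CN^{-2}$ in total variation. By Pinsker's inequality, the two closed-loop laws are within $C/N$. The Markov property and (3.3) give
$$
|\Xi(y)-\Xi(y')|\le Cmk\,(N^{-3}+N^{-1})\le Cm .
$$
If $t_1-t_0\le N^{-3}$, this bound follows directly from (3.3). ∎

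### 4.2 The main result

**Theorem 4.2.** *Let $\sigma>0$, let $b,\ell,g$ be smooth, and let $\varepsilon>0$. The following bounds hold for all $k\ge2$ and $N\ge k^4$.*

*(a) For initial data of type (A),*
$$
\mathcal R_{N,k}+\overline{\mathcal R}_{N,k}\le C_{\varepsilon,\Lambda}\,k^{-1/2+\varepsilon}\log N .
$$

*(b) For initial data of type (B) and every $\tau\in(0,T)$,*
$$
\mathcal R_{N,k}+\overline{\mathcal R}_{N,k}\le C\tau+C_{\varepsilon,\tau}\,k^{-1/2+\varepsilon}\log N .
$$

*The constants depend only on $d,T,\sigma,b,\ell,g$ and on the indicated parameters.*

*Proof.* The losses are bounded by Proposition 2.4, so we may assume that $\varepsilon\le\frac12$ and that $k$ is large.

The field $\mathcal P[\rho]+f^*$ and its divergence are bounded by a deterministic constant. In case (a), put $\tau=0$. The maximum principle gives a constant $\Lambda'$ such that
$$
1/\Lambda'\le\rho_t\le\Lambda'\qquad\text{for }t\in[\tau,T].\tag{4.9}
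$$
In case (b) we use Aronson's estimates [6]: the fundamental solution of a Fokker–Planck equation with bounded drift lies between two Gaussian kernels, with constants depending only on $d,\sigma,T$ and the bound on the drift. After periodization, this gives (4.9) with $\Lambda'$ depending on $\tau$.

For $\phi\in E$ we have $\||\phi|^2\|_{H^s}\le CmM^s\|\phi\|^2$. Hence, for $t\ge\tau$, the configuration $X(t)$ is $2\Lambda'$-spread unless $\|\mu^N_t-\rho_t\|_{-s}\ge c/(mM^s)$. By Lemma 2.3, this exception has probability at most $Cm^2M^{2s}/N\le C/k$.

Divide $[\tau,T]$ into at most $C\kappa^2$ intervals of length at most $h$. On each, apply Proposition 4.1 if the starting configuration is $2\Lambda'$-spread, and use $\mathcal T\le Cmk$ otherwise. By (3.1),
$$
\mathbb E\int_\tau^T\mathcal T(t,\mu^N_t)\,dt\le Cm\kappa^2\log N\le Ck^\varepsilon\log N .
$$
By (3.3) and Lemma 2.3, replacing $\mu_t^N$ by $\rho_t$ changes the left side by at most $Cmk^2N^{-1/2}\le Cm$. Proposition 3.2 and (4.9) now give
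$$
\mathbb E\int_\tau^T\mathcal D(t,\rho_t)\,dt\le Ck^{-1/2+\varepsilon}\log N .
$$
The interval $[0,\tau]$ contributes at most $\tau\sup\mathcal D$. Proposition 2.4 concludes the proof. ∎

**Corollary 4.3.** *Let $\mathcal R^*_{N,k}$ be the supremum of $\mathcal R_{N,k}$ over all initial configurations. If $\delta>0$ and $(\log N)^{2+\delta}\le k_N\le N^{1/4}$, then $\mathcal R^*_{N,k_N}\to0$ as $N\to\infty$.*

*Proof.* Apply (b) with $\varepsilon<\frac12-\frac1{2+\delta}$. Let $N\to\infty$, and then $\tau\to0$. ∎

**Remark 4.4.** One may prefer to charge each agent for the feedback of its current group, rather than for the average. This adds $\frac12\mathbb E\int_0^T\mathcal D(t,\mu_t^N)\,dt$ to the cost. The proof bounds that quantity as well, so the same estimates hold.

## 5 Lower bounds in opinion models

In this section $d=1$ and $\mu_0\equiv1$, and $T,\sigma>0$ are arbitrary. By the *kinetic solution* of level $k$ we mean the solution of (1.4) with $f=\mathcal K[\rho_t]$, which corresponds to $N=\infty$. It is unique, because for fixed $k$ the drift is Lipschitz in the position and, for the Wasserstein distance, in the measure.

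### 5.1 Test 1: consensus at an unprescribed opinion

We take $b=\ell=0$ and $g(x,y)=\lambda(1-\cos(x-y))$. The policy maker wants agreement at time $T$ and does not mind where it occurs.

**Theorem 5.1.** *For $\lambda$ large enough there are $c>0$ and $N_0$ such that, for independent uniform initial opinions, $N\ge N_0$ and $2\le k\le N^{1/4}$,*
$$
\min\{\mathcal R_{N,k},\overline{\mathcal R}_{N,k}\}\ge c\min\Big\{1,\frac{\log N}{\sqrt k}\Big\}.
$$
*In particular, $\liminf_N\mathcal R^*_{N,k_N}>0$ whenever $k_N=O(\log^2N)$.*

*Proof.* • **The price of waiting.** For $\theta$ in the closed unit disc of $\mathbb C$, let $u^\theta$ solve
$$
\partial_tu+\sigma\partial_x^2u-\tfrac12|\partial_xu|^2=0,\qquad u(T,x)=\lambda|e^{ix}-\theta|^2 .
$$
This function is smooth in $(\theta,t,x)$, and $G(\mu)=\min_\theta\int u^\theta(T)\,d\mu$. Put $U^\theta(t)=\int u^\theta(t,x)\,dx$ and $U(t)=\min_\theta U^\theta(t)$. The feedback $-\partial_xu^\theta$, with $\theta$ minimizing $U^\theta(0)$, shows that
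$$
\inf J_N\le U(0),\qquad\inf J\le U(0).\tag{5.1}
$$

The law of one agent can be steered along $1+\frac t{2T}\cos x$ at a control cost $C$ independent of $\lambda$. Thus $U^{1/4}(0)\le C+\frac{15}{16}\lambda$. We fix $\lambda$ so large that $U(0)<\lambda=U^0(0)$. By continuity, $U^\theta(0)\ge U(0)+c$ on some disc $|\theta|\le\theta_0$.

We have $\dot U^\theta=\frac12\|\partial_xu^\theta\|^2\ge0$. For $\theta\ne0$, the function $e^{-u^\theta/2\sigma}$ solves the backward heat equation with nonconstant terminal value, so it is nonconstant at every time. By compactness, $\dot U^\theta\ge c$ for $|\theta|\ge\theta_0$. The two cases together give
$$
U(t)\ge U(0)+ct.\tag{5.2}
$$

• **The population waits.** The function $w$ is invariant under simultaneous translation of all agents. Its integral over $x_2,\dots,x_k$ is therefore independent of $x_1$, and $\mathcal K[1]=0$. Pinsker's inequality gives
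$$
\|\rho^{\otimes(k-1)}-1\|_{L^1}^2\le2k\int\rho\log\rho\le2k\|\rho-1\|^2 .
$$
With Lemma 2.2 and (2.5), we deduce
$$
\|\partial_xf^*\|_\infty\le C\sqrt k\,\|\rho_t-1\|+Ck\|\mu^N_t-\rho_t\|_{-s}.
$$
Since $\rho$ is bounded, (1.4) yields
$$
\frac d{dt}\|\rho_t-1\|^2\le-\int\partial_xf^*\,(\rho_t^2-1)\,dx\le C\|\partial_xf^*\|_\infty\|\rho_t-1\| .
$$
By Lemma 2.3, Gronwall's lemma and $k^2/N\le N^{-1/2}$,
$$
\mathbb E\|\rho_t-1\|^2\le CN^{-1/2}e^{C_1\sqrt k\,t}.
$$
At the time $t_*=\min\{T,\log N/(8C_1\sqrt k)\}$ we therefore have
$$
\mathbb E\|\rho_{t_*}-1\|_{-s}+\mathbb E\|\mu^N_{t_*}-1\|_{-s}\le CN^{-3/16}.\tag{5.3}
$$

• **Conclusion.** For every $\theta$, Itô's formula and completion of the square give
$$
\int u^\theta(T)\,d\mu^N_T+\frac12\int_{t_*}^T\!\!\int|f^*|^2d\mu^N_t\,dt\ge\int u^\theta(t_*)\,d\mu^N_{t_*}+\mathcal M^\theta,
$$
where
$$
\mathcal M^\theta=\frac{\sqrt{2\sigma}}N\sum_i\int_{t_*}^T\partial_xu^\theta(t,X_i)\,dB_i .
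$$
The variable $\mathcal M^\theta$ and its first two derivatives in $\theta$ have second moments $O(1/N)$. The embedding $H^2\subset C^0$ on the disc gives $\mathbb E\sup_\theta|\mathcal M^\theta|\le CN^{-1/2}$. Minimizing over $\theta$ and using (5.3), we obtain
$$
J_N(f^*)\ge U(t_*)-CN^{-3/16}.
$$
The same argument, without the martingale, gives this bound for $\mathbb E\,J(\rho,f^*)$.

By (5.1) and (5.2), both losses are at least $ct_*-CN^{-3/16}$. Since $t_*\ge cN^{-1/8}$, the first claim follows. The loss for random initial data is an average of losses for deterministic configurations, which gives the second. ∎

### 5.2 Test 2: attraction and two target opinions

In Test 1 the kinetic solution applies no control at all, since $\mathcal K[1]=0$. The kinetic solution can also fail when, as in [2], the agents interact only through the drift. We take
$$
b(x,y)=\lambda\sin(y-x),\qquad\ell(x,y)=\sin^2x,\qquad g=0,
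$$
so that the opinions $0$ and $\pi$ are equally desirable.

**Proposition 5.2.** *There are $c,C>0$, depending only on $T$ and $\sigma$, such that for all $\lambda\ge2$ and $k\ge2$ the kinetic solution has cost at least $c$, while $\inf J\le C\lambda^{-1}\log\lambda$.*

*Proof.* The data are invariant under translation by $\pi$. By uniqueness the kinetic solution is $\pi$-periodic, so $\mathcal P[\rho_t]=0$. Its cost is therefore at least the optimal cost of the problem with $b=0$, which is
$$
-2\sigma\int\log\mathbb E\exp\Big(-\frac1{2\sigma}\int_0^T\sin^2(x+\sqrt{2\sigma}B_t)\,dt\Big)dx>0 .
$$

Now let $\rho$ solve (1.4) with $f=-\lambda^{-1}\sin x$. It remains even, and $r=\int\cos x\,d\rho_t$ satisfies
$$
\dot r=(\lambda r+\lambda^{-1})L(\rho_t)-\sigma r,\qquad r(0)=0 .
$$
Hence $0\le r\le1$ and $\frac d{dt}\log(1+\lambda^2r)\ge\lambda L(\rho_t)-\sigma$. Integration gives
$$
J(\rho,f)\le\frac{\log(1+\lambda^2)+\sigma T}\lambda+\frac T{2\lambda^2}.\qquad∎
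$$

**Concluding remarks.** For smooth periodic models with noise and quadratic control cost, no fixed level of the hierarchy is quasi-optimal in general. The good performance of the binary control in [2] must therefore rely on features of the models tested there. The hierarchy does converge for all such models and all initial configurations when its level grows like $(\log N)^{2+\delta}$, and the exponent $2$ cannot be lowered. We have not determined whether the factor $k^\varepsilon$ can be removed, or whether the rate in Theorem 4.2(a) holds for arbitrary configurations. No-flux boundaries, nonsmooth kernels, the case $\sigma=0$ and the error of time discretization are not treated here.
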